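\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=29mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon_N}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}

\begin{document}
\title[Fractional binomial model with an unknown number of trials]{Sharp sample size bounds for the fractional binomial model with an unknown number of trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how many independent fractional binomial counts are needed to recover a large number of trials $N$, when $(p,H,c)$ is also unknown and lies in a compact set of admissible values with $c>0$. The answer has order $N^{5/2-H}(\ln N)^{7/2-H}$ for $H<1/2$, order $N^2(\ln N)^5\ln\ln N$ for $H=1/2$, and order $N^{4/(3-2H)}$ for $H>1/2$. The lower bound holds for every estimator in the local minimax sense. It comes from pairs of nearly equal distributions with different numbers of trials. The maximum likelihood estimator attains the bound without being given an upper limit on $N$. Dividing these sample sizes by $N^2$ gives the exact thresholds for consistent estimation of $p$. The lower bounds also apply to fractional binomial regression at zero slopes, while the matching upper bounds are proved without covariates.
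\end{abstract}
\maketitle

\section{Introduction}
Counts of successes are often recorded without the number of trials that produced them. A model of binomial type must then take this number from the data. For independent trials the problem goes back to \cite{Fis,Hald}. It arises again for the fractional binomial (FB) distribution $B_N(p,H,c)$ of \cite{Lee}, which counts the successes in $N$ trials with success probability $p$ and covariance $pc|i-j|^{2H-2}$.

Lee and Breece \cite{LB} built a regression model for counts with excess zeros on this distribution. When the response has no natural bound, they set $N$ equal to the largest observation. They prove consistency of the maximum likelihood estimator (MLE) for known $N$, and note that the argument extends to an unknown $N$ in a known compact set. Their result does not say how many observations are required.

In this work, we find the limit to which that result can be improved. Suppose that $n$ independent counts are observed, and that $(p,H,c)$ lies in a known compact set of admissible values with $c>0$. We define an explicit quantity $V_N(H)$ which, for fixed $H$, satisfies
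\begin{equation}\label{rates}
V_N(H)\asymp\begin{dcases}
N^{5/2-H}(\ln N)^{7/2-H}&\text{if }H\in(0,1/2),\\
N^2(\ln N)^5\ln\ln N&\text{if }H=1/2,\\
N^{4/(3-2H)}&\text{if }H\in(1/2,1).
\end{dcases}
\end{equation}
For large $N$, and for $d$ between $1$ and a small multiple of $N$, we construct an FB distribution with $N+d$ trials whose squared Hellinger distance from the given one is $O(d^2/V_N(H))$ (Theorem \ref{lower}). Conversely, the MLE misses $N$ by $d$ or more with probability at most $C\exp\{-nd^2/(CV_N(H))\}$ (Theorem \ref{upper}). Both bounds are uniform on the compact set, including across $H=1/2$.

The exponent in \eqref{rates} equals the binomial value $2$ only at $H=1/2$. It tends to $5/2$ as $H\to0$ and to $4$ as $H\to1$. The success probability is affected as well. If $N$ is known and large, one count estimates $p$ consistently. If $N$ is unknown and $H>1/2$, locally uniform consistency requires $n\gg N^{(4H-2)/(3-2H)}$.

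The reason is that the FB distribution has a Gaussian component and a stable component, and $N$ can be read off only from both together. For $H>1/2$ the stable component hides the Gaussian one. For $H\le1/2$ the centre of the distribution is Gaussian, and the stable component has to be measured from rare small counts.

Section 2 reviews related models. Section 3 compares FB distributions with different numbers of trials. Section 4 proves the lower bound and the matching bound for the MLE, and Section 5 discusses their scope.

\section{Related models}
For the binomial distribution with $N$ and $p$ unknown, Fisher \cite{Fis} considered the sample maximum and Haldane \cite{Hald} considered moment and likelihood estimators. Their instability and bias were studied in \cite{OPZ,Hall,DR}. For fixed $p$, the standard estimators have error of order $N/\sqrt n$ \cite{CL}, which falls below one when $n$ has order $N^2$. Exact recovery for small $p$ was studied in \cite{SH}. These results concern independent trials, where the mean and the variance determine $N$. We know of no earlier rate or lower bound for the number of trials in the FB model.

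The trials behind the FB distribution form a renewal process with heavy-tailed gaps \cite{Lee2}. Normal and stable limits for renewal counts are classical \cite{Fel}. A limit theorem is not enough here, because the distributions that we must separate have the same limit. The loss of information when a point process is aggregated over long windows was studied for a compound Poisson model in \cite{DH}.

The closest analysis concerns high-frequency samples of L\'evy processes. The scale and the index of a stable process are strongly confounded \cite{BM}. When a Brownian motion is added, the information about them comes from the region where the power tail overtakes the Gaussian density \cite{AJ,Mie}. Bayraktar and Cl\'ement \cite{BC} proved local asymptotic normality for that model. We borrow from these papers the idea of measuring the tail at the crossover point, which accounts for a factor $(\ln N)^{3/2-H}$ in the first line of \eqref{rates}. Our problem also requires a link between $N$ and the two components, the regime in which the Gaussian component is hidden, and the transition between the regimes. We treat these directly for the discrete law, using the standard Hankel and saddle point contours of \cite{FS}.

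\section{Fractional binomial model with many trials}
\subsection{The model and its scales}
Write $\beta=2-2H$ and $\vartheta=(p,\beta,c)$. The generalized Bernoulli process of \cite{Lee} is the stationary binary sequence with
\[
P(\xi_{i_0}=\cdots=\xi_{i_j}=1)=p\prod_{l=1}^j u_{i_l-i_{l-1}},\qquad u_i=p+ci^{-\beta},
\]
for $i_0<\cdots<i_j$. For $c>0$, the parameter condition of \cite{Lee,LB} says that $\vartheta$ belongs to the open set
\[
\Omega=\{0<p<1,\ 0<\beta<2,\ c>0,\ (p+c)^2<p+c2^{-\beta}\}.
\]
For $\theta=(N,\vartheta)$, let $P_\theta$ be the probability mass function of $B_N=\xi_1+\cdots+\xi_N$, and let $m=Np$ be its mean. Put
\[
h(\theta,\theta')^2=\sum_k\Big(\sqrt{P_\theta(k)}-\sqrt{P_{\theta'}(k)}\Big)^2.
\]

\begin{assumption}\label{ass}
The observations $y_1,\dots,y_n$ are independent with law $P_{\theta_0}$, where $\theta_0=(N,\vartheta_0)$. The integer $N$ is unknown, and $\vartheta_0=(p_0,\beta_0,c_0)$ is an unknown point of a known compact set $\D\subset\Omega$.
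\end{assumption}

For $x\ge1$, put $\Lambda_\beta(x)=1+\int_1^xu^{-\beta}du$ and $\Lambda=\Lambda_{\beta_0}$. Since $\Lambda(x)/x$ is nonincreasing, the equation $a^2=N\Lambda(a)$ has a unique solution $a\ge1$. Define
\begin{gather}
\tau=Na^{-1-\beta_0},\qquad q=\sqrt{\ln(e/\tau)},\qquad \ell=aq,\qquad \nu=N\ell^{-1-\beta_0},\notag\\
J=\int_1^a u^{-\beta_0}\ln(\ell/u)\,du,\qquad V=V_N(H_0)=\frac{N^2J^2}{\nu},\label{V}
\end{gather}
where $H_0=1-\beta_0/2$. We will see that $a$ is the width of the central peak, that the power tail begins at a distance of order $\ell$ below the mean, and that this tail has mass of order $\nu$. For fixed $\beta_0$, direct integration gives the following orders, and hence \eqref{rates}.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|c|}\hline
&a&q^2&1/\nu&J\\\hline
\beta_0<1&N^{1/(1+\beta_0)}&1&1&N^{(1-\beta_0)/(1+\beta_0)}\\
\beta_0=1&\sqrt{N\ln N}&\ln\ln N&\ln N\,\ln\ln N&(\ln N)^2\\
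\beta_0>1&\sqrt N&\ln N&N^{(\beta_0-1)/2}(\ln N)^{(1+\beta_0)/2}&\ln N\\\hline
\end{array}
\]

Our theorems are uniform in $\vartheta_0\in\D$. If one of them failed, it would fail with a diverging constant along a sequence on which $N\to\infty$ and $\vartheta_0$ converges. We therefore fix such a sequence, write $\beta_\infty=\lim\beta_0$, and take $N$ large. The \emph{stable case} is $\beta_\infty<1$, and the \emph{Gaussian case} is $\beta_\infty\ge1$. Positive constants $C,\kappa$ may change from line to line and may depend on the sequence. The symbol $\eps$ denotes a quantity that is $O(N^{-j})$ for every $j$, and $\br x=1+|x|$.

Fix a compact neighbourhood $\D'\subset\Omega$ of $\D$, and $\delta\in(0,1/2)$ such that $2\delta\le\beta\le2-2\delta$ on $\D'$. On $\D'$ we have
\begin{equation}\label{basic}
\operatorname{Var}B_N\le CN^{2-\delta},\quad x^{1-\beta}\le\Lambda_\beta(x)\le2x^{1-\delta},\quad \Lambda_\beta(xx')\le\Lambda_\beta(x)\Lambda_\beta(x').
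\end{equation}
The last inequality follows from $\Lambda_\beta(xx')=\Lambda_\beta(x)+x^{1-\beta}(\Lambda_\beta(x')-1)$. Consequently,
\begin{gather*}
\sqrt N\le a\le\ell\le N^{1-\kappa},\qquad N^{-2}\le\nu\le\tau\le1,\\
\kappa(\Lambda(a)+\ln N)\le J\le C\Lambda(a)\ln N,\qquad N^2\le V\le N^6.
\end{gather*}
Note also that
\begin{equation}\label{ratio}
\Lambda_\beta(x)/x^{1-\beta}=x^{\beta-1}+\int_{1/x}^1u^{-\beta}du.
\end{equation}
In the stable case, this gives $\tau\to1-\beta_\infty$, so that $q\asymp\nu\asymp1$. In the Gaussian case $\tau\to0$, $a=N^{1/2+o(1)}$ and $\tau=N^{(1-\beta_\infty)/2+o(1)}$. With $\mu=(a/N)\ln N$, in both cases
\begin{equation}\label{small}
NJ/a^3\le C\mu,\qquad \mu\le\tau N^{-\kappa},\qquad \tau\ln(eq)\le C\sqrt\nu .
\end{equation}
In the Gaussian case the last bound improves to $\tau\ln(eq)=o(\sqrt\nu)$.

We compare $\theta_0$ with the points of
\[
\U_M=\{\theta=(N',\vartheta)\in\mathbb N\times\D':\ |m-m_0|\le Ma,\ |\beta-\beta_0|\le M/\ln N\},
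\]
where $m=N'p$, $m_0=Np_0$ and $M$ is fixed. Estimates are uniform on $\U_M$, with constants depending on $M$. On this set $N'\asymp N$. Also, $x^{\beta-\beta_0}\asymp1$ and $\Lambda_\beta(x)\asymp\Lambda(x)$ for $1\le x\le N^2$.

\subsection{Reparameterization}
The gaps between successes are independent copies of a variable $T$ with mean $1/p$ \cite{Lee2}. By the renewal equation, their generating function is $F=1-1/U$, where $U(s)=1+\sum_{i\ge1}u_is^i$. The probabilities $P(T=1)=u_1$ and $P(T=2)=u_2-u_1^2$ are bounded away from zero on $\D'$. By stationarity, the first success occurs at time $i$ with probability $pP(T\ge i)$. Splitting a sequence at its successes gives
\begin{equation}\label{gf}
\sum_{N\ge0}P(B_N=k)s^N=\begin{dcases}\frac{ps}{(1-s)^2}\,\frac{F^{k-1}}{U^2}&\text{if }k\ge1,\\ \frac1{1-s}-\frac{ps}{(1-s)^2U}&\text{if }k=0.\end{dcases}
\end{equation}

The series $\sum i^{-\beta}s^i$ continues analytically to $\mathbb C\setminus[1,\infty)$. For $\beta\ne1$, its value at $s=e^{-x}$, with $x$ near zero and off the negative axis, is
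\[
\Gamma(1-\beta)x^{\beta-1}+\sum_{j\ge0}\zeta(\beta-j)(-x)^j/j!\,;
\]
see \cite[Section VI.8]{FS}. Therefore
\begin{equation}\label{Uexp}
U(e^{-pv})=\frac1v+\frac12+L(v)+vR(v),\quad L(v)=b+Ae_\beta(v),\quad e_\beta(v)=\frac{v^{\beta-1}-1}{1-\beta},
\end{equation}
where $R$ is analytic in $(v,\vartheta)$ near $v=0$, and
\begin{equation}\label{Ab}
A=cp^{\beta-1}\Gamma(2-\beta),\quad b=\frac{1-p}2+A\,\Xi(p,\beta),\quad \Xi=\frac{p^{1-\beta}\zeta(\beta)}{\Gamma(2-\beta)}+\frac1{1-\beta}.
\end{equation}
The singularities of $e_\beta$ and $\Xi$ at $\beta=1$ are removable, and \eqref{Uexp} holds there by continuity. We use the coordinates
\[
\eta_1=\frac{m-m_0}a,\qquad \eta_2=\frac{m_0L(1/a)}{a^2},\qquad \eta_3=p_0A\ell^{\beta_0-\beta},\qquad \eta_4=\beta.
\]
They describe the location, the width, the size of the tail at distance $\ell$, and the tail index. For two points $\theta,\theta'$, let $\Delta=\eta(\theta)-\eta(\theta')$ and
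\[
|\Delta|=\sum_j|\Delta_j|,\qquad \|\Delta\|=|\Delta_1|+|\Delta_2|+\sqrt\nu\,(|\Delta_3|+|\Delta_4|).
\]
Thus $\sqrt\nu|\Delta|\le\|\Delta\|\le|\Delta|$. Put $\rho=N^{-1/10}$.

\begin{lemma}\label{coord}
The map $\vartheta\mapsto(A,b,\beta)$ is a diffeomorphism of $\Omega$ onto an open set. On $\U_M$ we have $L(t)\asymp\Lambda_\beta(1/t)$ for $0<t\le2\rho$, $\eta_2\asymp\eta_3\asymp1$, and
\begin{equation}\label{lip}
|\vartheta-\vartheta'|\le CJ|\Delta|.
\end{equation}
\end{lemma}
\begin{proof}
Since $(1-2^{1-\beta})\zeta(\beta)=\sum(-1)^{j-1}j^{-\beta}>0$, we have $(1-\beta)\zeta(\beta)<0$, with value $-1$ at $\beta=1$. So, with $A$ and $\beta$ fixed,
\begin{equation}\label{dbdp}
\partial_pb=-\tfrac12+(1-\beta)\zeta(\beta)c/p<-\tfrac12
\end{equation}
for all $p\in(0,1)$. The map is therefore injective with nonsingular differential, and its inverse is Lipschitz on the image of $\D'$.

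Next, $L(t)=b+A(\Lambda_\beta(1/t)-1)$. If $\beta_\infty\le1$, then $\Lambda_\beta(1/t)\to\infty$ uniformly in $t\le 2\rho$. If $\beta_\infty>1$, then $\Lambda_\beta\asymp1$ and $L(t)=(1-p)/2+c\zeta(\beta)+o(1)\asymp1$. This proves the bounds on $L$ and $\eta_2$, and the bound on $\eta_3$ is immediate. Finally,
\begin{equation}\label{inverse}
A=p_0^{-1}\eta_3\ell^{\beta-\beta_0},\qquad b=p_0^{-1}\Big\{\eta_2\Lambda(a)-\eta_3\int_1^au^{-\beta_0}(\ell/u)^{\beta-\beta_0}du\Big\}.
\end{equation}
These functions of $\eta$ have gradients $O(J)$ on the smallest box containing $\eta(\U_M)$, which gives \eqref{lip}.
\end{proof}

\subsection{The probability mass function}
Put $s=e^{-pv}$ and $\gamma=vL(v)$. By \eqref{Uexp},
\[
F=\frac{1+\gamma-v/2+v^2R}{1+\gamma+v/2+v^2R},\qquad \frac{p^2s}{(1-s)^2}=\frac1{v^2}\Big(\frac{pv/2}{\sinh(pv/2)}\Big)^2.
\]
Cauchy's formula applied to \eqref{gf} expresses $P_\theta(k)$ as $(2\pi i)^{-1}\int e^{(m-k)v}G_k\,dv$ over a vertical segment with $\re v>0$ and $|\im v|\le\pi/p$. Near the origin we regard $G_k$ as a function of two variables $(v,\gamma)$. The last display gives $G_k=e^{k\Psi+X}$ for $k\ge1$ and $G_0=Z/v$, where
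\begin{equation}\label{G}
\begin{gathered}
\Psi=v+\ln F=\frac{v\gamma}{1+\gamma}+v^3R_1,\qquad X=-2\ln(1+\gamma)+v^2R_2,\\
Z(0,0)=0,\qquad \partial_\gamma Z=(1+\gamma+v/2)^{-2}+v^2R_3.
\end{gathered}
\end{equation}
The functions $Z$ and $R_j$ are analytic in $(v,\gamma,\vartheta)$ near $v=\gamma=0$, and are real for real arguments. On the disc $|v|\le2\rho$, slit along the negative axis, $|vL(v)|\le C|v|^\delta=o(1)$, so these formulas apply there.

We rescale by
\[
w=av,\qquad z=(m_0-k)/a,\qquad f_\theta(z)=aP_\theta(k).
\]
For $k\ge1$ the integrand becomes $e^{\phi_\theta(w)}$, where
\[
\phi_\theta(w)=(z+\eta_1)w+g(w)+X,\qquad g(w)=k\psi(w/a),\qquad \psi(v)=\Psi(v,vL(v)).
\]
The main part of $g$ is
\[
Q_\theta(w)=m_0v^2L(v)=\eta_2w^2+\tau Y_\theta(w),\qquad Y_\theta(w)=\eta_3q^{\beta-\beta_0}w^2e_\beta(w).
\]
For $1\le r\le2a\rho$, put $\lambda(r)=\Lambda(a/r)/\Lambda(a)$. This function decreases from $1$, and \eqref{basic} gives
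\begin{equation}\label{lam}
\lambda(r')\ge\tfrac12(r/r')^{1-\delta}\lambda(r)\qquad(r'\ge r).
\end{equation}

\begin{lemma}\label{expo}
Let $\theta,\theta'\in\U_M$ and $k\le CN$.

i) Up to an error $\eps$, $f_\theta(z)$ equals $(2\pi i)^{-1}\int e^{(z+\eta_1)w}G_k\,dw$ along any path from $-1-ia\rho$ to $-1+ia\rho$ in the slit disc $|w|\le2a\rho$.

ii) Let $k\ge m_0/2$. For $\re w\ge0$ and $1\le|w|\le2a\rho$,
\[
\re g''(w)\asymp|g''(w)|\asymp\lambda(|w|),\qquad |g'''(w)|\le C\lambda(|w|)/|w|.
\]
The functions $g,g'$ are bounded on $|w|\le1$. For $-1\le\re w\le0$ and $|\im w|\le a\rho$, both $\re g$ and $\re Q_\theta$ are at most $C-\kappa|\im w|$. On the segments $|\im w|=a\rho$, $-1\le\re w\le(\ln N)^C$, we have $\re\phi_\theta\le-\kappa N^{4/5}$.

iii) For $k\ge1$, write $\phi_\theta=(z+\eta_1)w+Q_\theta+E_\theta$. In the slit disc,
\begin{gather*}
|E_\theta|\le C\mu\br z\br w^5,\qquad |E_\theta-E_{\theta'}|\le C\mu|\Delta|\br z\br w^5,\\
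|\phi_\theta-\phi_{\theta'}|\le C\|\Delta\|\br z\br w^5.
\end{gather*}
\end{lemma}
\begin{proof}
i) For $v=it$ with $\rho\le|t|\le\pi/p$, the lower bounds on $P(T=1)$ and $P(T=2)$ give $|F|\le1-\kappa\rho^2$. Hence $|U|\ge1/2$ there. Within distance $1/a$ of these points, $|dU/dv|\le C\rho^{-2}$, and $\rho^{-2}/a=o(\rho^2)$. So $|U|\ge1/4$ and $|F|\le1$ in this region. The integrand is periodic, so we may move the part of the contour with $|\im v|\ge\rho$ to $\re v=-1/a$. There it is $O(\rho^{-2}e^{-m/a})=\eps$.

ii) We have $(v^2L)''=2L-(2+\beta)Av^{\beta-1}$. In the stable case this equals $\beta(1+\beta)(1-\beta)^{-1}Av^{\beta-1}+O(1)$. For $\re v\ge0$, the argument of $v^{\beta-1}$ is at most $(1-2\delta)\pi/2$ in modulus. In the Gaussian case it equals $2L(|v|)+O(|v|^{\beta-1})$, which is $2L(|v|)(1+o(1))$ by \eqref{ratio} and Lemma \ref{coord}.

By \eqref{G}, $\psi-v^2L=o(|v|^2\Lambda_\beta(1/|v|))$. This remains true after continuation across the slit, so Cauchy's estimates allow us to differentiate it. Thus $\re\psi''\asymp\Lambda_\beta(1/|v|)$ for $\re v\ge0$, and
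\[
|\psi^{(j)}(v)|\le C|v|^{2-j}\Lambda_\beta(1/|v|),\qquad 0\le j\le3,
\]
in the slit disc. Rescaling gives the bounds on $g$ and its derivatives.

Since $g(0)=g'(0)=0$, two integrations give $\re g(it)\le-\kappa t^2\lambda(|t|)$ for $|t|\ge1$. A horizontal move of length at most one changes $g$ by $O(|t|\lambda(|t|))$. The decay now follows from \eqref{lam}, and the same argument applies to $Q_\theta$. On the horizontal segments, $|z|+|g'|\le CN/a\le C\sqrt N$. Hence $\re\phi_\theta\le-\kappa N\rho^2+\sqrt N(\ln N)^C$ there.

iii) From $e_\beta(w)=-\ln w\int_0^1w^{u(\beta-1)}du$ we get
\[
|Y_\theta|\le C|w|\br w^2,\qquad |\nabla_\eta Y_\theta|\le C\ln(eq)|w|\br w^2.
\]
So $|Q_\theta|\le C|w|\br w^2$ and, by \eqref{small}, $|Q_\theta-Q_{\theta'}|\le C\|\Delta\||w|\br w^2$. Since $\gamma=aQ_\theta/(m_0w)$,
\begin{equation}\label{gam}
|\gamma|\le C(a/N)\br w^2,\qquad |\gamma_\theta-\gamma_{\theta'}|\le C(a/N)|\Delta|\br w^2.
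\end{equation}
Insert these bounds in
\[
E_\theta=Q_\theta\Big(\frac{1-za/m_0}{1+\gamma}-1\Big)-2\ln(1+\gamma)+kv^3R_1+v^2R_2.
\]
The direct dependence of $R_1,R_2$ on $\vartheta$ contributes at most $CNa^{-3}J|\Delta|\br w^3$ to the difference, by \eqref{lip}. All three claims follow from \eqref{small}.
\end{proof}

The next result shows that FB distributions are close whenever their coordinates $\eta$ are close, even if their numbers of trials are far apart.

\begin{proposition}\label{env}
There is a function $W\ge0$, depending on $\theta_0$ and $M$, with $\sum_kW(k)^2\le C$ and
\[
\Big|\sqrt{P_\theta(k)}-\sqrt{P_{\theta'}(k)}\Big|\le(\|\Delta\|+\eps)W(k)
\]
for all $k$ and all $\theta,\theta'\in\U_M$. In particular, $h(\theta,\theta')\le C\|\Delta\|+\eps$.
\end{proposition}
\begin{proof}
Only $k\le CN$ matters. Errors $\eps$ can be absorbed by adding $N^{-1/2}$ to $W$ on this range, so we omit them from the formulas below. Let $K$ be a large constant. We treat four ranges of $z$, using $|\sqrt f-\sqrt{f'}|^2\le|f-f'|^2/(f+f')$ in the first two.

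\smallskip
\emph{Step 1: small counts, $z\ge Kq^4$.} Put $\omega=z^{-1/2}$. Take the path in Lemma \ref{expo} along $\re w=-\omega$, with a detour along both edges of $[-\omega,0]$ and horizontal pieces at the ends.

Away from the slit, $|e^{(z+\eta_1)w}|\le Ce^{-\sqrt z}$. If $k\ge m_0/2$, Lemma \ref{expo} shows that this part of the integral is $O(e^{-\sqrt z})$, and that it changes by $O(|\Delta|ze^{-\sqrt z})$ between $\theta$ and $\theta'$. For large $K$ we have $ze^{-\sqrt z}\le\tau z^{-10}$. If $k<m_0/2$, then $z\ge N^\kappa$. On this part of the path $N\re\psi\le C$, so $|G_k|\le N^C$ and the contribution is $\eps$.

At $w=-t\pm i0$ the variable $\gamma$ takes conjugate values $\gamma_\pm$, with
\[
\im\gamma_+=\pi\frac a{m_0}\tau\eta_3\sigma_\beta q^{\beta-\beta_0}t^\beta,\qquad \sigma_\beta=\frac{\sin\pi(1-\beta)}{\pi(1-\beta)}>0.
\]
Write $G_k(v,\gamma_-)-G_k(v,\gamma_+)$ as $-2i\im\gamma_+$ times the average of $\partial_\gamma G_k$ over $[\gamma_-,\gamma_+]$. The slit then contributes
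\begin{equation}\label{slit}
\tau\eta_3\sigma_\beta\int_0^\omega e^{-zt}t^{\beta_0}(qt)^{\beta-\beta_0}\chi_k(t)S_\theta(t)\,dt.
\end{equation}
Here $\chi_k(t)=(kt+2a)/m_0$ for $k\ge1$ and $\chi_0(t)=a^2/(m_0t)$. The real number $S_\theta(t)$ is the average of $-e^{-\eta_1t}a\,\partial_\gamma G_k/(m_0\chi_k)$.

By \eqref{G} and \eqref{gam}, the averaged function is $1+O(t)+o(1)$. Its derivatives in $\eta_1$, $\gamma$ and $\vartheta$ are $O(1)$, $O(N/a)$ and $O(N/a^3)$, respectively. Hence $1/2\le S_\theta\le2$ for large $K$. Also $|S_\theta-S_{\theta'}|\le C|\Delta|$, by \eqref{gam}, \eqref{lip} and \eqref{small}.

Substitute $t=x/z$ in \eqref{slit}. For $k\ge1$, $z\chi_k=(kx+2(m_0-k))/m_0$ lies between $x$ and $2$, while $\chi_0=a/x$. We obtain
\begin{equation}\label{tail}
f_\theta(z)\asymp\tau z^{-2-\beta_0}\quad(k\ge1),\qquad P_\theta(0)\asymp\tau(m_0/a)^{-1-\beta_0}.
\end{equation}
Differentiating $(qt)^{\beta-\beta_0}$ in $\beta$ gives a factor bounded by $\ln(z/q)+|\ln x|$. So $|f_\theta-f_{\theta'}|\le C|\Delta|\ln(ez/q)f_{\theta_0}$. We can take
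\[
W(k)^2=C\nu^{-1}\ln^2(ez/q)P_{\theta_0}(k).
\]
Its sum is bounded by \eqref{tail}, because $\nu=\tau q^{-1-\beta_0}$.

\smallskip
\emph{Step 2: the centre, $-K\le z\le Kq^4$.} Integrate along the imaginary axis. By Lemma \ref{expo},
\begin{equation}\label{centre}
f_\theta(z)=\frac1{2\pi i}\int_{-ia\rho}^{ia\rho}e^{(z+\eta_1)w+Q_\theta(w)}dw+\mathcal R_\theta(z),
\end{equation}
where $|\mathcal R_\theta|\le C\mu q^4$ and $|\mathcal R_\theta-\mathcal R_{\theta'}|\le C\mu q^4|\Delta|$. Indeed, $e^\phi-e^{\phi-E}=E\int_0^1e^{\phi-uE}du$, and every convex combination of the exponents has real part at most $C-\kappa|w|$.

In the stable case,
\[
Q_\theta(w)=\frac{\tau\eta_3q^{\beta-\beta_0}}{1-\beta}w^{1+\beta}+\frac{m_0}{a^2}\Big(b-\frac A{1-\beta}\Big)w^2,
\]
and $m_0/a^2\to0$. Along any subsequence on which $\eta$ converges, $f_\theta$ therefore converges locally uniformly to a stable density of index $1+\beta_\infty\in(1,2)$. Such a density is positive on $\mathbb R$ \cite{Zol}. The range of $z$ is bounded in this case, so $f_\theta\asymp1$ and $|f_\theta-f_{\theta'}|\le C\|\Delta\|$. We take $W^2=C/a$.

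In the Gaussian case, use
\[
e^{Q_\theta}=e^{\eta_2w^2}(1+\tau Y_\theta)+\tau^2Y_\theta^2\int_0^1(1-u)e^{(1-u)\eta_2w^2+uQ_\theta}du.
\]
Together with \eqref{small}, this gives, with a new remainder,
\begin{equation}\label{edge}
f_\theta=\varphi_\theta+\tau I_\theta+\mathcal R_\theta,\qquad |\mathcal R_\theta|\le C\tau^{1+\kappa},\qquad |\mathcal R_\theta-\mathcal R_{\theta'}|\le C\tau^{1+\kappa}|\Delta|.
\end{equation}
Here $\varphi_\theta$ is the normal density with mean $-\eta_1$ and variance $2\eta_2$, and
\[
I_\theta(z)=\frac1{2\pi i}\int_{i\mathbb R}e^{(z+\eta_1)w+\eta_2w^2}Y_\theta(w)\,dw.
\]
For large $z$, move this integral to $\re w=-z^{-1/2}$ as in Step 1. The slit contributes
\[
\eta_3q^{\beta-\beta_0}z^{-2-\beta}\sigma_\beta\int_0^{\sqrt z}e^{-x-\eta_1x/z+\eta_2x^2/z^2}x^{1+\beta}dx.
\]
After division by $\eta_3q^{\beta-\beta_0}$, the vertical part and its parameter derivatives are $O(e^{-\sqrt z})$. Hence
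\begin{equation}\label{I}
I_\theta(z)=\eta_3z^{-2-\beta_0}(q/z)^{\beta-\beta_0}\{\Gamma_*(\beta)+o(1)\},\qquad \Gamma_*(\beta)=\sigma_\beta\Gamma(2+\beta)>0.
\end{equation}
The term $o(1)$ depends only on $(z,\eta_1,\eta_2,\beta)$. It tends to zero uniformly as $z\to\infty$, as do its first derivatives in the parameters.

In the present range $\tau^\kappa\br z^4\to0$. Using \eqref{I} for large $z$, and $\varphi_\theta\asymp1$ for bounded $z$, we find
\begin{equation}\label{two}
f_\theta(z)\asymp\varphi_\theta(z)+t(z),\qquad t(z)=\tau\br z^{-2-\beta_0}.
\end{equation}
By \eqref{tail}, this also holds for all larger $z$ with $k\ge1$. With $l(z)=1+|\ln(\br z/q)|$, we also get from \eqref{edge} and \eqref{I}
\[
|f_\theta-f_{\theta'}|\le C(|\Delta_1|+|\Delta_2|)\br z^2(\varphi_\theta+\varphi_{\theta'})+C|\Delta|\,t(z)l(z).
\]
So we can take
\[
aW(k)^2=Ce^{-\kappa z^2}+\frac C\nu\,\frac{t(z)^2l(z)^2}{e^{-Cz^2}+t(z)}.
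\]
For $z\le\kappa q$ with $\kappa$ small, the denominator is at least $\tau^{1/2}$. The last fraction then has integral $O(\tau^{3/2}\ln^2(eq))=o(\nu)$. For $z\ge\kappa q$ the fraction is at most $tl^2$, whose integral is $O(\nu)$. The same bounds hold for sums with mesh $1/a$, so $\sum W^2\le C$ on this range.

\smallskip
\emph{Step 3: large counts, $-\ln^2N\le z\le-K$.} For $0\le u\le1$, let
\[
\phi_u=(1-u)\phi_\theta+u\phi_{\theta'},\qquad f_u=\frac1{2\pi i}\int_{-ia\rho}^{ia\rho}e^{\phi_u}dw.
\]
The number $f_u$ is real. Let $\tilde\phi$ be $\phi_u$ without its terms $X$, which are uniformly $o(1)$. Then $\tilde\phi''$ and $\tilde\phi'''$ obey the bounds of Lemma \ref{expo} ii). By \eqref{lam}, for real $r\ge1$,
\[
\kappa r^\delta-C\le\tilde\phi'(r)+|z|\le Cr.
\]
For large $K$, the convex function $\tilde\phi$ thus has a critical point $\omega\ge1$ with $\kappa|z|\le\omega\le C|z|^{1/\delta}$. Moreover,
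\[
-(\ln N)^C\le\tilde\phi(\omega)\le\tilde\phi(1)\le C-|z|.
\]
Move the contour to $\re w=\omega$. The horizontal pieces are negligible compared with $e^{\tilde\phi(\omega)}$, by Lemma \ref{expo} ii).

Put $\varsigma^2=\tilde\phi''(\omega)\asymp\lambda(\omega)$, so that $\varsigma\omega\ge\kappa\sqrt K$. At $w=\omega+ix/\varsigma$, Taylor's formula and \eqref{lam} give
\[
\tilde\phi(w)-\tilde\phi(\omega)=-\frac{x^2}2+O\Big(\frac{|x|^3}{\varsigma\omega}\Big),\qquad \re\{\tilde\phi(w)-\tilde\phi(\omega)\}\le-\frac{\kappa x^2}{1+|x|}.
\]
By dominated convergence, $f_u\asymp e^{\tilde\phi(\omega)}/\varsigma$ once $K$ is large. Since $|w|\le\omega\br x$, Lemma \ref{expo} iii) also gives $|\partial_uf_u|\le C\|\Delta\||z|\omega^5e^{\tilde\phi(\omega)}/\varsigma$. Therefore
\[
|\partial_u\sqrt{f_u}|\le C\|\Delta\||z|^Ce^{-|z|/2}.
\]
Integrating in $u$, we can take $aW^2=Ce^{-|z|/2}$.

\smallskip
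\emph{Step 4: $z<-\ln^2N$.} Markov's inequality gives
\[
P_\theta(k)\le P(T_1+\cdots+T_{k-1}\le N')\le e^{m/a}F(e^{-p/a})^{k-1}\le Ce^{z}=\eps,
\]
because $\ln F(e^{-p/a})=-1/a+\psi(1/a)$ and $\psi(1/a)=O(1/N)$.
\end{proof}

\subsection{Identifiability with a rate}
The reverse inequality holds as well. Here the competing number of trials is unrestricted.

\begin{proposition}\label{sep}
There are $M,\kappa_0,C>0$ such that, for large $N$, every $\theta\in\mathbb N\times\D$ with $h(\theta,\theta_0)\le\kappa_0\sqrt\nu$ lies in $\U_M$ and satisfies
\[
\|\eta(\theta)-\eta(\theta_0)\|\le C\{h(\theta,\theta_0)+N^{-20}\}.
\]
\end{proposition}
\begin{proof}
Take a sequence $\theta=(N',\vartheta)$ with $h=h(\theta,\theta_0)=o(\sqrt\nu)$, and put $\Delta=\eta(\theta)-\eta(\theta_0)$. It suffices to find a subsequence on which the conclusions hold with fixed $M$ and $C$. We pass to subsequences freely.

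\smallskip
\emph{Step 1: $\theta$ lies in some $\U_M$.} Since $h\to0$, Chebyshev's inequality and \eqref{basic} give $N'\to\infty$ and $m/m_0\to1$. So $N'\asymp N$. The proof of Proposition \ref{env} applies with $\theta$ as the base point; call its scales $a'$ and $\tau'$. By Step 2 of that proof, each of the two counts has a normal or stable limit under its own normalization. Their total variation distance tends to zero. By convergence of types, $a'\asymp a$ and $m-m_0=O(a)$, and both sequences are in the same case.

In the stable case, $\tau'\asymp\tau\asymp1$ gives $a^{\beta-\beta_0}\asymp1$, as required. In the Gaussian case, let
\[
\mathcal E=\{k:\ K_1\ell\le m_0-k\le2K_1\ell\}
\]
with $K_1$ a large constant. Apply \eqref{two} at both base points. The normal terms contribute $O(e^{-\kappa K_1^2q^2})=o(\nu)$ to the probability of $\mathcal E$. The power terms contribute amounts of order $\nu$ under $\theta_0$, and of order $N\ell^{-1-\beta}=\nu\ell^{\beta_0-\beta}$ under $\theta$. But
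\[
\Big|\sqrt{P_\theta(\mathcal E)}-\sqrt{P_{\theta_0}(\mathcal E)}\Big|\le h=o(\sqrt\nu),
\]
so $P_\theta(\mathcal E)/P_{\theta_0}(\mathcal E)\to1$. Hence $\ell^{\beta-\beta_0}\asymp1$.

\smallskip
\emph{Step 2: $\Delta\to0$.} We may assume that $\eta(\theta)$ and $\eta(\theta_0)$ converge. The limits of $f_\theta$ and $f_{\theta_0}$ agree, and so do the limits of their exponents $\eta_1w+\eta_2w^2+\tau Y$. We already know that $\Delta_4\to0$. In the stable case, the linear independence of $w,w^2,w^2e_{\beta_\infty}(w)$ gives the claim. In the Gaussian case we get $\Delta_1,\Delta_2\to0$. By \eqref{edge} and \eqref{I},
\[
P_\theta(\mathcal E)/P_{\theta_0}(\mathcal E)=\eta_3(\theta)/\eta_3(\theta_0)+o(1),
\]
so $\Delta_3\to0$ too.

\smallskip
\emph{Step 3: linearization.} In the stable case, \eqref{centre} and dominated convergence give
\[
f_\theta(z)-f_{\theta_0}(z)=\sum_{j=1}^4\Delta_j\dot f_j(z)+o(|\Delta|)+\eps,\qquad 0\le z\le1.
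\]
Here the $\dot f_j$ are the inverse transforms of $e^{Q_\infty}$ times the limits of $w$, $w^2$, $\tau\partial_{\eta_3}Y$ and $\tau\partial_\beta Y$, with $Q_\infty=\lim Q_{\theta_0}$. These four multipliers span the same space as $w$, $w^2$, $w^{1+\beta_\infty}$ and $w^{1+\beta_\infty}\ln w$. The $\dot f_j$ are therefore linearly independent. They are analytic, so they remain independent on $[0,1]$. Summing over this interval gives $h\ge\kappa|\Delta|-\eps$.

In the Gaussian case, \eqref{edge} gives $f_\theta-f_{\theta_0}=\varphi_\theta-\varphi_{\theta_0}+o(\|\Delta\|)+\eps$ on $[0,1]$. The derivatives of a normal density in its mean and variance are linearly independent there. Hence
\begin{equation}\label{s1}
h\ge\kappa(|\Delta_1|+|\Delta_2|)-o(\|\Delta\|)-\eps.
\end{equation}
On $\mathcal E$, the normal density and its derivatives are $o(\tau z^{-2-\beta_0})$ if $K_1$ is large. So \eqref{edge} and \eqref{I} give
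\begin{multline*}
\frac{f_\theta-f_{\theta_0}}{\tau z^{-2-\beta_0}}=\Gamma_*(\beta_0)\Delta_3\\
+\eta_3(\theta_0)\{\Gamma_*'(\beta_0)-\Gamma_*(\beta_0)\ln(z/q)\}\Delta_4+o(|\Delta|)+\eps.
\end{multline*}
The functions $1$ and $\ln x$ are linearly independent on $[K_1,2K_1]$, and $f_\theta\asymp f_{\theta_0}\asymp\nu/q$ on $\mathcal E$. Summing over $\mathcal E$ yields
\begin{equation}\label{s2}
h\ge\kappa\sqrt\nu(|\Delta_3|+|\Delta_4|)-o(\|\Delta\|)-\eps.
\end{equation}
Adding \eqref{s1} and \eqref{s2} completes the proof.
\end{proof}

\section{Estimation of the number of trials}
\subsection{Lower bound for all estimators}
To change $N$ with little effect on the distribution, we change the tail index and hold the other three coordinates fixed.

\begin{theorem}\label{lower}
There is a constant $C$, depending only on $\D$, with the following property. Let $N\ge C$ and $\vartheta_0\in\D$, and let $d$ be an integer with $1\le d\le N/C$. Then there is a point $\theta_1=(N+d,\vartheta_1)$ with $\vartheta_1\in\Omega$ such that
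\[
p_1=\frac{Np_0}{N+d},\qquad |\vartheta_1-\vartheta_0|\le\frac{Cd}N,\qquad |\beta_1-\beta_0|\le\frac{Cd}{N\ln N},
\]
and
\[
h(\theta_0,\theta_1)^2\le\frac{Cd^2}{V_N(H_0)}.
\]
Moreover, every estimator $\tilde N$ based on $n\ge1$ independent counts satisfies
\[
\max_{j=0,1}P_{\theta_j}\big(|\tilde N-(N+jd)|\ge d/2\big)\ge\frac14\exp\Big(-\frac{2Cnd^2}{V_N(H_0)}\Big).
\]
\end{theorem}
\begin{proof}
In \eqref{inverse}, keep $\eta_2$ and $\eta_3$ at their values for $\theta_0$, and let $\beta$ range over $[\beta_0-\kappa/J,\beta_0]$. This interval has length $O(1/\ln N)$. Along it,
\[
\frac{dA}{d\beta}=A\ln\ell,\qquad \frac{db}{d\beta}=-AJ_\beta,\qquad J_\beta=\int_1^au^{-\beta}\ln(\ell/u)\,du\asymp J.
\]
Thus $(A,b,\beta)$ moves with speed $O(J)$. For small $\kappa$, Lemma \ref{coord} shows that it corresponds to a curve $\vartheta(\beta)$ in $\D'$. Differentiating \eqref{Ab} along this curve gives
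\begin{equation}\label{speed}
(-\partial_pb)\frac{dp}{d\beta}=A\,(J_\beta+\Xi\ln\ell+\partial_\beta\Xi).
\end{equation}

We claim that the right side is positive and of order $J$. If $\beta_\infty\le1$, then
\[
J\ge\tfrac12(\Lambda(\sqrt a)-1)\ln a\gg\ln N,
\]
and the term $J_\beta$ dominates. If $\beta_\infty>1$, then $J_\beta=(\ln\ell)/(\beta-1)+O(1)$. The bracket in \eqref{speed} then equals
\[
\frac{p^{1-\beta}\zeta(\beta)}{\Gamma(2-\beta)}\ln\ell+O(1)\asymp\ln N\asymp J.
\]
This proves the claim, and \eqref{dbdp} gives $dp/d\beta\asymp J$.

If $d/N$ is small enough, the curve therefore reaches $p_1=Np_0/(N+d)$ at a point with $|\beta_1-\beta_0|\le Cd/(NJ)$. Give this point $N+d$ trials. Its mean is $m_0$, so $\theta_1\in\U_M$ and $\Delta_1=\Delta_2=\Delta_3=0$. The bound on $|\vartheta_1-\vartheta_0|$ follows from \eqref{lip}. Proposition \ref{env} and $V\le N^6$ give
\[
h(\theta_0,\theta_1)\le\frac{C\sqrt\nu\,d}{NJ}+\eps\le\frac{Cd}{\sqrt V}.
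\]
In particular $h\le C/J\le1$. By Le Cam's inequality \cite[Section 2.4]{Tsy}, the two error probabilities of any test between $P_{\theta_0}^{\otimes n}$ and $P_{\theta_1}^{\otimes n}$ have sum at least $\frac12(1-h^2/2)^{2n}\ge\frac12e^{-2nh^2}$. Apply this to the test that chooses whichever of $N$ and $N+d$ is nearer to $\tilde N$.
\end{proof}

\subsection{Matching bound for the MLE}
Let $\hat\theta=(\hat N,\hat\vartheta)$ maximize $\prod_iP_\theta(y_i)$ over $\mathbb N\times\D$. A maximizer exists, since by Chebyshev's inequality the likelihood tends to zero uniformly on $\D$ as the number of trials grows.

We use Theorem 1 of Wong and Shen \cite{WS} in the following form. For a class $\mathcal F$ of densities, let $\mathcal H(u,\mathcal F)$ be the logarithm of the least number of brackets of Hellinger width $u$ that cover it. There are universal constants $C_1,\kappa_1,\kappa_2>0$ with the following property. If
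\begin{equation}\label{ws}
\int_{r^2/2^8}^{\sqrt2r}\mathcal H(u/C_1,\mathcal F)^{1/2}du\le\kappa_1\sqrt n\,r^2,
\end{equation}
then, with probability at least $1-4e^{-\kappa_2nr^2}$, every member of $\mathcal F$ at Hellinger distance at least $r$ from the true density has a smaller likelihood than the true density.

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, there is a constant $C$, depending only on $\D$, such that for all $N\ge C$, $n\ge1$ and $1\le d\le N$,
\[
P_{\theta_0}\Big(|\hat N-N|\ge d\ \text{ or }\ |\hat\vartheta-\vartheta_0|\ge\frac dN\Big)\le C\exp\Big(-\frac{nd^2}{CV_N(H_0)}\Big).
\]
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{hel}
P_{\theta_0}\big(h(\hat\theta,\theta_0)\ge r\big)\le Ce^{-\kappa nr^2}\qquad\text{for }N^{-4}\le r\le\sqrt\nu/J.
\end{equation}
We may assume that $nr^2$ exceeds a large constant. Then $n\nu\ge J^2\ge\kappa\ln^2N$. We exclude three sets of competitors $\theta=(N',\vartheta)$.

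Suppose first that $N'>N^{4/\delta}$. By \eqref{basic}, $P_\theta(\{0,\dots,N\})\le CN'^{-\delta}\le(N+1)^{-3}$. So the likelihood of $\theta$ is at most $(N+1)^{-3n}$. There are only $(N+1)^n$ possible samples, so the true likelihood is this small with probability at most $(N+1)^{-2n}$.

Next consider the class with $N'\le N^{4/\delta}$. On the circle $|s|=e^{-1/N'}$,
\[
|F|\le1,\qquad |1/U|\le2,\qquad |1-s|^{-1}\le CN',\qquad |\nabla_\vartheta U|\le CN'^2.
\]
Cauchy's formula and \eqref{gf} give $|\nabla_\vartheta P_\theta(k)|\le CN'^5$ on $\D'$. A grid in $\vartheta$ for each $N'$ then shows that $\mathcal H(u)\le C\ln(N/u)$. Since $n\nu\ge\kappa\ln^2N$, condition \eqref{ws} holds at the radius $\kappa_0\sqrt\nu/2$. Competitors beyond this radius are excluded, except with probability $4e^{-\kappa n\nu}$.

Finally, let $r_j=2^jr\le\kappa_0\sqrt\nu/2$ and $\mathcal F_j=\{P_\theta:\theta\in\mathbb N\times\D,\ h(\theta,\theta_0)\le2r_j\}$. By Proposition \ref{sep}, these points lie in $\U_M$ and satisfy $\|\eta-\eta(\theta_0)\|\le Cr_j$. For $N^{-9}\le u\le Cr_j$, divide this ball into at most $(Cr_j/u)^4$ cells of diameter $\kappa u$. Choose a point $\theta'$ in each occupied cell. By Proposition \ref{env}, the functions
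\[
\big(\sqrt{P_{\theta'}}\pm2\kappa uW\big)_+^2
\]
bracket the cell, with width at most $u$ if $\kappa$ is small. Hence $\mathcal H(u,\mathcal F_j)\le4\ln(Cr_j/u)$. The integral in \eqref{ws} at radius $r_j$ is then $O(r_j)$, so the condition holds. Summing $4e^{-\kappa_2nr_j^2}$ over $j\ge0$ proves \eqref{hel}.

If $h(\hat\theta,\theta_0)<r$, then Proposition \ref{sep} and \eqref{lip} give
\[
|\hat m-m_0|\le Car,\qquad |\hat\vartheta-\vartheta_0|\le CJr/\sqrt\nu=Cr\sqrt V/N.
\]
Since $\hat N=\hat m/\hat p$, it follows that $|\hat N-N|\le Cr\sqrt V$. Take $r=d/(C'\sqrt V)$ with $C'$ large. This lies in the range of \eqref{hel}, because $1\le d\le N$ and $V\le N^6$.
\end{proof}

\begin{corollary}\label{cor}
Fix an interior point $\vartheta_0$ of $\D$, let $N\to\infty$, and let $n$ depend on $N$. Put
\[
\mathcal N_N=\{(N',\vartheta):\ N\le N'\le2N,\ \vartheta\in\D,\ |\beta-\beta_0|\le1/\ln N\}.
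\]

i) Some estimator equals the number of trials with probability tending to one, uniformly on $\mathcal N_N$, if and only if $n/V_N(H_0)\to\infty$.

ii) Some estimator of $p$ is consistent uniformly on $\mathcal N_N$ if and only if $nN^2/V_N(H_0)\to\infty$.

In both cases the MLE succeeds whenever any estimator does. The order of $V_N(H_0)$ is given by \eqref{rates}.
\end{corollary}
\begin{proof}
On $\mathcal N_N$, the function $\Lambda$ changes by a bounded factor on $[1,N^2]$. So do $a,\tau,q,\ell$ and $\nu$. The same holds for $J$, because $J\ge\kappa\Lambda(a)$, and hence for $V$. Sufficiency follows from Theorem \ref{upper}, with $d=1$ for i) and $d=\epsilon N$ for ii). Necessity follows from Theorem \ref{lower}, with $d=1$ for i) and $d=\lfloor\epsilon N\rfloor$ for ii), where $\epsilon$ is small and fixed. In both cases $\theta_1\in\mathcal N_N$. In the second case $p_0-p_1$ is bounded away from zero, so a consistent estimator of $p$ would give a consistent test.
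\end{proof}

\subsection{The sample maximum and the regression model}
The rule used in \cite{LB} is $\tilde N=\max_iy_i$. As in the binomial case \cite{DR}, it needs far more data than the MLE. Indeed,
\[
P(\tilde N=N)\le np(p+c)^{N-1},
\]
and $p+c<1$. The sample maximum thus needs exponentially many observations, whereas $N^4$ suffice for the MLE at every fixed $\vartheta_0\in\D$. For fixed $\vartheta_0$ and $\ln n=o(N)$, we even have $\tilde N/N\to p$ in probability. To see this, note that $y_1/N\to p$, while Chernoff's bound for the gaps gives $P(B_N\ge(p+\epsilon)N)\le e^{-\kappa N}$.

The regression model of \cite{LB} links $p$, $H$ and a rescaled $c$ to covariates by logit functions. Both points of Theorem \ref{lower} belong to that model, with all slopes equal to zero. The covariates are then independent of the responses. The lower bound therefore holds for every estimator in the regression model, whatever the distribution of the covariates.

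At nonzero slopes the link itself can reveal $N$. Suppose that $n$ counts are taken at each of $x=-1,0,1$, with fixed parameters in $\D$ and with means $m_x=N/(1+e^{-\alpha_0-\alpha_1x})$, where $\alpha_1\ne0$. Put $t_x=1/m_x$. The numbers $t_x-1/N$ form a geometric progression, so
\[
N=\frac{t_{-1}+t_1-2t_0}{t_{-1}t_1-t_0^2}.
\]
This is a smooth function of the three means, homogeneous of degree one. By \eqref{basic}, inserting the sample means gives an error $O_P(N^{1-\delta/2}/\sqrt n)$. Rounding then recovers $N$ when $n\gg N^{2-\delta}$.

\section{Discussion and conclusion}
We found the order of the sample size needed to estimate the number of trials of an FB distribution, for every $H\in(0,1)$ and every accuracy from one trial to a small fraction of $N$. On compact parameter sets with $c>0$ and without covariates, no estimator improves on the MLE by more than a constant factor in local minimax sample size. In contrast, the rule that sets $N$ equal to the sample maximum can be improved from an exponential sample size to a polynomial one.

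The curve in Theorem \ref{lower} describes a ridge in the likelihood. Along it, $N$ and $p$ change by a fixed percentage, while the distribution moves by only $O(N/\sqrt{V_N(H)})$ in Hellinger distance. When $N$ is large and unknown, the mean $Np$ is therefore much better determined than $p$.

Our bounds concern large $N$, and their constants are not explicit. They give no numerical guarantee for the range $N\le20$ treated in \cite{LB}, and they do not cover $c\to0$ or $p\to0$. The upper bound concerns the global maximizer of the likelihood and does not address how to compute it. For regression with nonzero slopes, the last example shows that the rate depends on the design, and we have not determined it.

\begin{thebibliography}{99}
\bibitem{AJ} Y. A\"it-Sahalia and J. Jacod. Identifying the successive Blumenthal--Getoor indices of a discretely observed process. \emph{Ann. Statist.}, 40:1430--1464, 2012.
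\bibitem{BC} E. Bayraktar and E. Cl\'ement. Efficient estimation of jump parameters for stochastic differential equations driven by L\'evy processes. arXiv:2509.04920, 2025.
\bibitem{BM} A. Brouste and H. Masuda. Efficient estimation of stable L\'evy process with symmetric jumps. arXiv:1805.08926, 2018.
\bibitem{CL} R. J. Carroll and F. Lombard. A note on $N$ estimators for the binomial distribution. \emph{J. Amer. Statist. Assoc.}, 80:423--426, 1985.
\bibitem{DR} A. DasGupta and H. Rubin. Estimation of binomial parameters when both $n,p$ are unknown. \emph{J. Statist. Plann. Inference}, 130:391--404, 2005.
\bibitem{DH} C. Duval and M. Hoffmann. Statistical inference across time scales. arXiv:1106.1031, 2011.
\bibitem{Fel} W. Feller. Fluctuation theory of recurrent events. \emph{Trans. Amer. Math. Soc.}, 67:98--119, 1949.
\bibitem{Fis} R. A. Fisher. The negative binomial distribution. \emph{Ann. Eugenics}, 11:182--187, 1941.
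\bibitem{FS} P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.
\bibitem{Hald} J. B. S. Haldane. The fitting of binomial distributions. \emph{Ann. Eugenics}, 11:179--181, 1941.
\bibitem{Hall} P. Hall. On the erratic behavior of estimators of $N$ in the binomial $N,p$ distribution. \emph{J. Amer. Statist. Assoc.}, 89:344--352, 1994.
\bibitem{Lee} J. Lee. Generalized Bernoulli process with long-range dependence and fractional binomial distribution. \emph{Depend. Model.}, 9:1--12, 2021.
\bibitem{Lee2} J. Lee. Generalized Bernoulli process and fractional binomial distribution. arXiv:2209.01516, 2022.
\bibitem{LB} J. Lee and C. Breece. Fractional binomial regression model for count data with excess zeros. arXiv:2410.08488, 2024.
\bibitem{Mie} F. Mies. Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. arXiv:1906.08062, 2019.
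\bibitem{OPZ} I. Olkin, A. J. Petkau, and J. V. Zidek. A comparison of $n$ estimators for the binomial distribution. \emph{J. Amer. Statist. Assoc.}, 76:637--642, 1981.
\bibitem{SH} J. Schmidt-Hieber, L. F. Schneider, T. Staudt, A. Krajina, T. Aspelmeier, and A. Munk. Posterior analysis of $n$ in the binomial $(n,p)$ problem with both parameters unknown, with applications to quantitative nanoscopy. arXiv:1809.02443, 2018.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WS} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362, 1995.
\bibitem{Zol} V. M. Zolotarev. \emph{One-dimensional Stable Distributions}. American Mathematical Society, 1986.
\end{thebibliography}
\end{document}
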